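\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\cw}{\mathrm{cw}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\bx}{\bar{x}}

\title{Nonstochastic Bandits with Graph-Structured Feedback\\
against an Uninformed Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case regret of online learning with a feedback graph is governed by
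the independence number, and the adversary that attains it knows where a large
independent set lies. We ask what happens when the player knows the graph and
the adversary does not. An arbitrary loss sequence is fixed, and the actions
are then placed on the vertices by one random permutation, which is kept for
the whole game. We determine the minimax regret, up to logarithmic factors, for
every directed graph $G$ with self-loops and every horizon $T$. For long
horizons it is $\sqrt{T}\,\max_s \E[\gamma(G[S_s])]/\sqrt{s}$, where $\gamma$ is
the domination number and $S_s$ is a random set of $s$ vertices. This rate can
be as small as with full information even when half of the vertices form an
independent set. The characterization extends to all exchangeable random
graphs.
\end{abstract}

\section{Introduction}

Feedback graphs \cite{MS11,ACGMMS} describe sequential decision problems in
which trying one action tells us about some of the others. In each of $T$
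rounds a player picks one of $K$ vertices, pays its loss, and sees that loss
together with the losses of its out-neighbors. The regret is the player's total
loss minus that of the best vertex. For example, a firm may install $K$ designs
of a device at $K$ sites and visit one site each day. It collects the output of
that site and can read the meters of the sites nearby.

For a fixed graph $G$ and a long horizon, the minimax regret is
$\sqrt{\alpha(G)T}$ up to logarithmic factors, where $\alpha(G)$ is the
independence number \cite{MS11,ACGMMS}. In the lower bound, the adversary makes
the vertices of a largest independent set good and all other vertices bad. The
losses are thus fitted closely to the graph. Now suppose that our firm assigns
designs to sites at random, as one does in a field trial. The performance of
the designs may still vary over time in an arbitrary way, but it is no longer
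fitted to the map. How much has the firm gained?

Alon, Cesa-Bianchi, Gentile, Mannor, Mansour and Shamir \cite{ACGMMS} come near
this question twice. They point out that their adversary must locate a largest
independent set, and ask about adversaries too weak computationally to do so.
Also, their Lemma~11 averages the variance of the Exp3-SET algorithm over a
random permutation of the vertices. It implies that, if the actions are
permuted afresh \emph{in every round}, then $\alpha(G)$ can be replaced by the
Caro--Wei sum of the indegrees,
\[
\cw(G)=\sum_{v}\frac{1}{1+d^-_v}~.
\]
That argument needs the current permutation to be independent of the player's
state. It fails for a permutation drawn once, because everything the player has
learned then depends on the permutation.

We study the game with a single permutation. Extending the terminology that
\cite{ACGMMS} use for the player, we call its adversary \emph{uninformed}. To
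our knowledge this game has not been considered before. Our results are the
following.

\paragraph{The minimax regret.}
Let $S_s$ be a uniformly random set of $s$ vertices, let $\gamma(G[S_s])$ be the
domination number of the subgraph it induces, and put
\[
\lambda(G)=\max_{1\le s\le K}\frac{\E\bigl[\gamma(G[S_s])\bigr]}{\sqrt{s}}~.
\]
For $T\ge K^3$ the minimax regret against an uninformed adversary is
$\lambda(G)\sqrt{T}$, up to factors logarithmic in $KT$. A weighted version of
the formula holds at every horizon (Theorem~\ref{t:main}), and for every
exchangeable random graph that is drawn once (Corollary~\ref{c:exch}). Unlike
$\alpha(G)$, the quantity $\lambda(G)$ is easy to approximate within a
logarithmic factor, by sampling and greedy set cover.

\paragraph{The role of degrees.}
We always have $\lambda(G)^2\le 9\,\cw(G)$. Hence one permutation already gives
the guarantee that the lemma of \cite{ACGMMS} gives for $T$ permutations, up to
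logarithms. The true rate can be polynomially smaller still, and the indegrees
do not determine it. The table lists orders of magnitude.
\begin{center}
\begin{tabular}{l|ccc}
Graph & $\alpha(G)$ & $\cw(G)$ & $\lambda(G)^2$\\ \hline
Star & $K$ & $K$ & $K$\\
Balanced complete bipartite graph & $K$ & $1$ & $1$\\
Clique and $\sqrt K$ isolated vertices & $K^{1/2}$ & $K^{1/2}$ & $1$\\
$G_1$ of Fact~\ref{f:examples} & $K^{2/3}$ & $K^{1/3}$ & $K^{1/3}$\\
$G_2$ of Fact~\ref{f:examples}, with the same indegrees & $K^{2/3}$ & $K^{1/3}$ & $1$
\end{tabular}
\end{center}

\medskip
The third row shows what an optimal player has to do. Monitoring the isolated
vertices as in a bandit problem costs $K^{1/4}\sqrt T$. The best action lands on
one of them with probability only $K^{-1/2}$, so it is better to accept regret
$\sqrt{KT}$ in that event. In general we give each vertex an \emph{allowance},
the regret we accept if it turns out to be the best. An Occam's razor argument
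shows that few vertices need a large allowance: a small set that dominates a
random sample dominates most of the graph. The remaining difficulty is that the
set of actions that look good to the player depends on the permutation, and so
is not a random set. We get around this by ordering the actions according to
how long they truly stay competitive. This order depends on the losses alone.
The player does not know it, but online set cover lets the player compete with
a dominating set built from it.

Earlier bounds for a fixed graph allow the losses to depend on the graph. They
are stated in terms of $\alpha(G)$ \cite{ACGMMS,KNVM14,ACDK15,EECC23}, as is the
recent small-loss bound of \cite{ZZLM26}. Closest to our work is that of Koc\'ak
and Carpentier \cite{KC23}, who find the minimax regret at every horizon. They
maximize, over sets of vertices, a cost of dominating the set partly from inside
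and partly from outside, and we borrow this distinction. For stochastic losses,
covering programs give instance-dependent bounds \cite{BES14,MMZ22}. Averaging
those programs over the permutation does not give our rate: in the third row of
the table they pay for every suboptimal isolated vertex, wherever the best
action lies. Random graphs that are redrawn in each round are studied in
\cite{ACGMMS,KNV16,EFHC22}, and graphs hidden from the player in \cite{CHK16}.
Unequal regret guarantees for different actions are studied, for bandits, in
\cite{L15}.

\paragraph{Paper Organization:}
Section~\ref{s:prel} defines the game and its complexity.
Section~\ref{s:lower} gives the lower bound and Section~\ref{s:upper} the
algorithm. Section~\ref{s:cons} treats degrees, random graphs and
computationally bounded adversaries, and Section~\ref{s:conc} lists open
questions. The proofs are in the appendices, one for each of
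Sections~\ref{s:lower}--\ref{s:cons}.

\section{Protocol, notation, and preliminaries}\label{s:prel}

Let $G$ be a directed graph on a set $V$ of $K\ge2$ vertices, and let $T\ge2$.
We write $j\to v$ if $j=v$ or $(j,v)$ is an arc. The indegree $d_v^-$ does not
count the self-loop. A set $D$ \emph{dominates} a set $S$ if every $v\in S$ has
some $j\in D$ with $j\to v$. Thus $\gamma(G[S])$ is the size of a smallest subset
of $S$ that dominates $S$. The symbols $C_1,C_2,\dots$ denote positive absolute
constants.

The adversary knows $G$, $T$ and the player's strategy. It fixes a table of
losses in $[0,1]$ for $K$ actions and $T$ rounds. A uniformly random bijection,
the \emph{placement}, then assigns the actions to the vertices. We write
$\ell_{v,t}$ for the loss in round $t$ of the action placed at $v$, and
$L_{v,t}=\ell_{v,1}+\dots+\ell_{v,t}$. The player knows $G$, $T$ and the
placement. In round $t$ it picks $I_t\in V$ and observes $\ell_{v,t}$ for all $v$
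with $I_t\to v$. The minimax regret is
\[
\Rcal(G,T)=\inf_{\text{players}}\ \sup_{\text{tables}}\
\E\Bigl[\,\sum_{t=1}^T\ell_{I_t,t}-\min_{v\in V}L_{v,T}\Bigr],
\]
where the expectation is over the placement and the player's randomization.
Equivalently, the feedback graph on the actions is a uniformly random copy of
$G$ that is shown only to the player.

For $S\subseteq V$ and $1\le s\le T$, define
\[
\cost_s(S)=\min\Bigl\{\sqrt{T/s}\;|D|+(T/s)\,|H|\ :\
D\subseteq S,\ H\subseteq V,\ D\cup H\text{ dominates }S\Bigr\}.
\]
To interpret the two prices, think of $S$ as the set of good actions, with gaps
of order $\epsilon=\sqrt{s/T}$. An observer has to be played $1/\epsilon^2$
times. Each play costs about $\epsilon$ if the observer is good, and up to $1$
otherwise. Note that $\cost_s(S)$ is nonincreasing in $s$. Our complexity measure
is
\[
\rho(G,T)=\max_{1\le s\le\min\{K,T\}}\E\bigl[\cost_s(S_s)\bigr].
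\]
Taking $s=1$ gives $\rho(G,T)\ge\sqrt T$, and taking $H=\emptyset$ gives
$\rho(G,T)\le\lambda(G)\sqrt T$. If $|S|=s$ and $T\ge s^3$, one element of $H$
costs at least as much as the choice $D=S$. Therefore
\begin{equation}\label{e:long}
\rho(G,T)=\lambda(G)\sqrt T\qquad\text{for }T\ge K^3 .
\end{equation}

\section{The lower bound}\label{s:lower}

The lower bound needs no symmetry, so we state it for an arbitrary random
graph. The proof is in Appendix~\ref{a:lower}.

\begin{theorem}\label{t:lower}
Let the feedback graph on the actions be drawn once, from any distribution, and
shown to the player. For every fixed set $S$ of $s\le T$ actions there is a
random loss table, independent of the graph, on which every player has expected
regret at least $C_1\,\E[\cost_s(S)]/\ln K$. Here $\cost_s(S)$ is computed in the
random graph.
\end{theorem}

The adversary makes $S$ good and, half of the time, improves a random member of
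$S$. If $S$ takes $\gamma$ observers to dominate, searching for that member costs
about $\gamma/\epsilon$. A player who spends much less leaves about $\gamma$
members unexamined, and loses $(\gamma/s)\,\epsilon T$ on average. The two
quantities agree at $\epsilon=\sqrt{s/T}$. This value does not involve $\gamma$,
so the adversary can choose it without seeing the graph.

\section{The upper bound}\label{s:upper}

We first give an algorithm that takes the allowances as input, and bound its
regret for each fixed placement. We then choose the allowances. The proofs are
in Appendix~\ref{a:upper}.

\subsection{Bounds for a fixed placement: the Prod-COV algorithm}

The set of \emph{scales} is $\Xcal=\{T,T/2,T/4,\dots\}\cap[\sqrt T,T]$. For
$x\in\Xcal$ put
\[
\Lambda=4\ln(KT),\qquad \kappa=\frac1{32},\qquad
\nu_x=\frac{\Lambda T}{\kappa^2x^2},\qquad
\eta_x=\min\Bigl\{\frac12,\frac{\Lambda}{\kappa x}\Bigr\}.
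\]
Note that $|\Xcal|\le\Lambda$. Observing a vertex with probability $\nu_x$ in
every round determines its cumulative loss to within $x/2$, with high
probability. Each vertex $v$ has an allowance $a_v\in\Xcal\cup\{2T\}$, and we
write $V_x=\{v:a_v\le x\}$. Prod-COV (Algorithm~\ref{alg}) has three parts.

\paragraph{Active sets.}
For each scale $x$ it keeps a shrinking set $A^x_t\subseteq V_x$ of vertices that
have not appeared to fall behind by more than $4x$. For $x\ge2T$ we set
$A^x_t=V$ in all rounds. The sets are nested: $A^x_t\subseteq A^{2x}_t$.

\paragraph{Explorers.}
For each scale $x$, an \emph{explorer} tries to observe every vertex of $A^x_t$
with probability at least $\nu_x$. It owns two \emph{tokens} at each vertex $j$.
The \emph{permanent} token has price $T$ and is always available. The
\emph{temporary} token has price $c=\max\{8x,a_j\}$ and is available in round $t$
if $j\in A^c_t$. A token $f$ has price $c_f$ and a nondecreasing weight $y_f$.
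The weights follow the multiplicative rule for online set cover of Alon,
Awerbuch, Azar, Buchbinder and Naor \cite{AAABN}. We call $\nu_x\sum_f c_fy_f$,
summed over all $2K$ of its tokens, the \emph{spending} of explorer $x$.

\paragraph{Exploitation.}
A \emph{path} is a sequence $\omega\in V^T$ that equals one vertex on an interval
of rounds and one vertex, possibly the same, on all other rounds. The remaining
probability is allocated among paths by the Prod rule \cite{CMS07} with several
learning rates, as in \cite{GSE14,KE15}.

\begin{algorithm2e}[t]
\textbf{Input:} graph $G$, horizon $T$, allowances $(a_v)_{v\in V}$\\
\textbf{Initialization:} $A^x_1=V_x$, $\hL_{v,0}=0$, $y_f=0$ and
$Z_{\omega,x,0}=1$, for all $x\in\Xcal$, $v$, $f$, $\omega$\\
\textbf{For} $t=1,\dots,T$:\\
\begin{minipage}{0.92\linewidth}
\smallskip
\begin{enumerate}
\item Each running explorer $x$ does the following. For $v\in A_t^x$, let $N_v$
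be the set of its available tokens at vertices $j\to v$. While some $v\in A^x_t$
has $\sum_{f\in N_v}y_f<1$, update
\[
y_f\leftarrow y_f+\frac{x}{c_f}\Bigl(y_f+\frac1{2K}\Bigr)
\qquad\text{for all }f\in N_v .
\]
If its spending now exceeds $\kappa x/\Lambda$, the explorer stops for good.
\item Let $u_{j,t}$ be the sum of $\nu_xy_f$ over the explorers $x$ still running
and their available tokens $f$ at $j$. Let $\sigma_t=\sum_ju_{j,t}$.
\item Let $\pi_t$ be the distribution with
$\pi_{v,t}\propto\sum_{x\in\Xcal}\sum_{\omega:\,\omega_t=v}\eta_xZ_{\omega,x,t-1}$.
\item With probability $1-\sigma_t$, set $J_t=1$ and draw $I_t$ from $\pi_t$.
Otherwise set $J_t=0$ and draw $I_t$ from $u_t/\sigma_t$. Put
$p_t=u_t+(1-\sigma_t)\pi_t$ and $q_{v,t}=\sum_{j\to v}p_{j,t}$.
\item For all $v$, $\omega$ and $x$, set
\begin{align*}
\hL_{v,t}&=\hL_{v,t-1}+\ell_{v,t}\,\Ind{I_t\to v}/q_{v,t},\\
\xi_{v,t}&=(1-\sigma_t)(1-\ell_{v,t})\,\Ind{I_t\to v}/q_{v,t}-J_t(1-\ell_{I_t,t}),\\
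Z_{\omega,x,t}&=Z_{\omega,x,t-1}\,(1+\eta_x\xi_{\omega_t,t}).
\end{align*}
\item For $x\in\Xcal$ in decreasing order, set
\[
A^x_{t+1}=\bigl\{v\in A^x_t\cap A^{2x}_{t+1}\ :\
\hL_{v,t}\le\hL_{j,t}+4x\text{ for all }j\in A^x_t\bigr\}.
\]
\end{enumerate}
\end{minipage}
\caption{The Prod-COV algorithm}\label{alg}
\end{algorithm2e}

\medskip
The algorithm is well defined. The loop in Step~1 ends because $N_v$ contains a
permanent token. All prices of explorer $x$ are at least $x$, so
$\sigma_t\le|\Xcal|\kappa/\Lambda\le\kappa$. Since $\xi_{v,t}\ge-1$, all
$Z_{\omega,x,t}$ are positive, and hence so are all $q_{v,t}$.

To state the guarantee, fix the losses on the vertices and a best vertex $k$.
Let
\[
\Delta_{v,t}=L_{v,t}-L_{k,t},\qquad
\tau_v(x)=\max\bigl\{t\in\{0,\dots,T\}:\Delta_{v,t}\le5x\bigr\}.
\]
The \emph{$x$-order} lists the vertices by decreasing $\tau_v(x)$. Ties, here and
in the choice of $k$, are broken by the index of the action in the loss table.
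A pair $(D,H)$ of vertex sets is an \emph{ordered cover} at scale $x$ if every
$v\in V_x$ has some $j\to v$ such that either $j\in H$, or $j\in D$ and $j$ comes
no later than $v$ in the $x$-order. In words, each vertex needs an observer that
is permanent or lasts at least as long as it does. Define
\[
\cov_x=\frac{T}{x^2}\,\min\Bigl\{\,\sum_{j\in D}\max\{8x,a_j\}+T|H|\ :\
(D,H)\text{ is an ordered cover at scale }x\Bigr\}.
\]

\begin{lemma}\label{l:fixed}
For all allowances, every loss table and every placement, the expected regret
of Prod-COV is at most
\[
a_k+C_2\Lambda^3\sum_{x\in\Xcal}\cov_x+3 .
\]
\end{lemma}

Eliminating vertices is normally unsafe with nonstochastic losses, since an
eliminated vertex may recover. This is why the algorithm follows paths. If a
vertex recovers by $x$, then some path beats the best vertex by $x$, and that
gain pays for whatever goes wrong at scales up to $x$. Negative regret from
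recovering actions is also used by Auer and Chiang \cite{AC16}, for a different
purpose.

\subsection{Bounds for a random placement: choosing the allowances}

Under a random placement, $k$ is a uniformly random vertex and each $x$-order is
a uniformly random ordering of $V$. What is left is a question about the graph
alone.

\begin{lemma}\label{l:allow}
There are allowances, depending only on $G$ and $T$, such that
\[
\frac1K\sum_{v\in V}a_v\le7\Lambda^2\rho(G,T),
\]
and such that $\E[\cov_x]\le C_3\Lambda^3\rho(G,T)$ for every $x\in\Xcal$ when the
$x$-order is uniformly random.
\end{lemma}

The two requirements conflict. A vertex with a large allowance need not be
watched closely, but for that very reason it is expensive to use as an observer.
The proof takes all of $D$ from the first $\Ocal(\Lambda x^2/T)$ positions of the
order. Then no vertex is used too often, and the extra expense is controlled by
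the average allowance.

Lemmas~\ref{l:fixed} and~\ref{l:allow}, together with Theorem~\ref{t:lower}
applied to a random copy of $G$, give our main result.

\begin{theorem}\label{t:main}
For every directed graph $G$ on $K\ge2$ vertices and every $T\ge2$,
\[
\frac{C_1}{\ln K}\,\rho(G,T)\ \le\ \Rcal(G,T)\ \le\ C_4\ln^7(KT)\,\rho(G,T).
\]
In particular, by~\eqref{e:long}, $\Rcal(G,T)$ equals $\lambda(G)\sqrt T$ up to
logarithmic factors when $T\ge K^3$.
\end{theorem}

Given the allowances, Prod-COV uses a number of arithmetic operations polynomial
in $K$ and $T$. Suitable allowances can be found in randomized polynomial time,
at the price of one more logarithmic factor; see the end of
Appendix~\ref{a:upper}.

\section{Degrees, random graphs, and bounded adversaries}\label{s:cons}

The results of this section are proved in Appendix~\ref{a:cons}.

\begin{corollary}\label{c:deg}
Let $K_d$ be the number of vertices of indegree less than $d$. Then
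\[
\max_{d\ge1}\frac{K_d}{3\sqrt{Kd}}\ \le\ \lambda(G)\ \le\ 3\sqrt{\cw(G)} .
\]
Hence $\Rcal(G,T)=\Ocal\bigl(\ln^7(KT)\sqrt{\cw(G)\,T}\bigr)$ for every $T$.
\end{corollary}

If all indegrees equal $d$, both bounds are of order $\sqrt{K/(d+1)}$, whatever
the independence number. For irregular graphs they can be far apart, and either
one can be the truth.

\begin{fact}\label{f:examples}
(i) For a clique together with $m$ isolated vertices,
$\lambda(G)=\Theta(1+m/\sqrt K)$.

(ii) Take a clique on $n^3$ vertices and $n^2$ further vertices, each of which
receives arcs from $n$ vertices of the clique and has no other arcs. In $G_1$
these $n$-sets are disjoint, and in $G_2$ they coincide. Then
$\lambda(G_1)=\Theta(\sqrt n)$ and $\lambda(G_2)=\Theta(1)$.
\end{fact}

\paragraph{Random graphs drawn once.}
A random graph on the actions is \emph{exchangeable} if its law is invariant
under permutations of the actions. Examples are Erd\H{o}s--R\'enyi graphs, graphs
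sampled from a graphon, and any random graph whose vertices are labeled at
random.

\begin{corollary}\label{c:exch}
Let an exchangeable random graph $G$ be drawn once, after the loss table is
fixed, and shown to the player. The minimax regret lies between
$C_5\,\E[\rho(G,T)]/\ln^2K$ and $C_4\ln^7(KT)\,\E[\rho(G,T)]$.
\end{corollary}

\paragraph{Computationally bounded adversaries.}
Lemma~\ref{l:fixed} also applies to an oblivious adversary that sees the graph
but has limited time to study it. In an undirected graph, the greedy independent
set along an order is an ordered cover. This gives the following.

\begin{corollary}\label{c:comp}
Let $G$ be undirected and $b\ge1$. There is a common allowance for all vertices,
depending only on $K$, $T$ and $b$, with the following property. If Prod-COV has
expected regret above $C_6\ln^{3/2}(KT)\sqrt{bT}$ on a fixed loss sequence, then
the greedy algorithm finds an independent set of more than $b$ vertices along
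one of the $x$-orders of that sequence.
\end{corollary}

Conversely, an independent set of size $b$ lets an efficient adversary force
regret $\Omega(\sqrt{bT})$ for large $T$ \cite[proof of Theorem~5]{ACGMMS}. So for
undirected graphs and oblivious adversaries, the computational question of
\cite{ACGMMS} reduces to asking how large an independent set the adversary can
find. A reduction of this kind could also be drawn from the constructive proof
of their Lemma~10, applied to the distributions played by Exp3-SET. Here the set
is read directly from the losses.

\section{Conclusions and Open Questions}\label{s:conc}

We determined, up to logarithmic factors, what the player gains by hiding the
placement of the actions from an oblivious adversary. Domination numbers of
random induced subgraphs take the place of the independence number. Three
questions remain open.
\begin{enumerate}
\item Theorem~\ref{t:lower} holds for every distribution over graphs, while our
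upper bound uses exchangeability. Is $\max_S\E[\cost_{|S|}(S)]$ the right rate in
general?
\item Our adversary is oblivious. One that sees the actions played may learn the
placement from them. Can the player use the graph without giving it away?
\item The bounds of Theorem~\ref{t:main} differ by eight logarithmic factors, and
we have not optimized constants. Can the logarithms of $T$ be removed?
\end{enumerate}

\appendix

\section{Proofs from Section~\ref{s:lower}}\label{a:lower}

\subsection{Proof of Theorem~\ref{t:lower}}

Let $\epsilon=\frac18\sqrt{s/T}\le\frac18$ and fix $b\in S$. Under $\Pr_0$ all
losses are independent. They equal $1$ outside $S$, are Bernoulli with mean
$\frac12-\epsilon$ at $b$, and are Bernoulli with mean $\frac12$ on
$S\setminus\{b\}$. For $i\in S\setminus\{b\}$, the law $\Pr_i$ differs only in that
$i$ has mean $\frac12-2\epsilon$. None of these laws depends on the graph.

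Condition on the graph. Let $R_0$ and $R_i$ be the player's expected regret with
respect to $b$ under $\Pr_0$, and with respect to $i$ under $\Pr_i$. They are
nonnegative lower bounds on the expected regret.

Let $\phi$ be the optimum of the fractional problem of dominating $S$, with price
$1$ for actions in $S$ and price $\sqrt{T/s}=1/(8\epsilon)$ for the others. The
integrality gap of weighted set cover on $s$ elements is at most $1+\ln s$
\cite{Chv79}, so
\begin{equation}\label{e:gap}
\cost_s(S)\le(1+\ln s)\,\phi\sqrt{T/s}.
\end{equation}
By linear programming duality there are $z_i\ge0$, for $i\in S$, with
$\sum_iz_i=\phi$ and
\[
\sum_{i\in S:\,j\to i}z_i\le
\begin{cases}1&\text{if }j\in S,\\ 1/(8\epsilon)&\text{if }j\notin S.\end{cases}
\]
In particular $z_i\le1$, and the set $S'=\{i\in S:b\not\to i\}$ has $z$-weight at
least $\phi-1$. We claim that
\begin{equation}\label{e:lb}
R_0+\frac1s\sum_{i\in S\setminus\{b\}}R_i\ \ge\ \frac{\phi-1}{64}\sqrt{T/s}.
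\end{equation}
The right-hand side equals $(\phi-1)/(512\epsilon)$. We may assume that $\phi>1$
and that $R_0$ is smaller than this.

Let $O_i$ be the expected number of rounds in which $i$ is observed under
$\Pr_0$. Playing $b$ reveals nothing in $S'$. Any other action of $S$ has gap
$\epsilon$, and an action outside $S$ has gap at least $\frac12$. Hence
\[
\sum_{i\in S'}z_iO_i\le\frac{R_0}{\epsilon}\le\frac{\phi-1}{512\epsilon^2}.
\]
The actions of $S'$ with $O_i>1/(256\epsilon^2)$ therefore have $z$-weight at most
$(\phi-1)/2$. Since $z_i\le1$, at least $(\phi-1)/2$ actions of $S'$ satisfy
$O_i\le1/(256\epsilon^2)=T/(4s)$.

Fix such an $i$. By the chain rule, the relative entropy between the laws of the
player's history under $\Pr_0$ and $\Pr_i$ is
$-\frac12O_i\ln(1-16\epsilon^2)\le16\epsilon^2O_i\le\frac1{16}$. By Pinsker's
inequality their total variation distance is at most $\frac14$. So under $\Pr_i$
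the expected number of plays of $i$ is at most $O_i+T/4\le T/2$, and
$R_i\ge\epsilon T/2$. The second term of~\eqref{e:lb} is thus at least
$(\phi-1)\epsilon T/(4s)=\frac{\phi-1}{32}\sqrt{T/s}$, which proves the claim.

If all losses are independent fair coin flips, every player has expected regret
at least $\frac12\E|L_{1,T}-L_{2,T}|=\Omega(\sqrt T)$. Let the adversary use
$\Pr_0$ with probability $\frac13$, each $\Pr_i$ with probability $\frac1{3s}$, and
fair coins otherwise. Given the graph, the expected regret is
$\Omega\bigl((\phi-1)_+\sqrt{T/s}+\sqrt T\bigr)=\Omega\bigl(\phi\sqrt{T/s}\bigr)$.
Now apply~\eqref{e:gap} and average over the graph. \qed

\section{Technical lemmas and proofs from Section~\ref{s:upper}}\label{a:upper}

\subsection{Proof of Lemma~\ref{l:fixed}}

The losses on the vertices are fixed throughout this subsection, and $\E_t$
denotes expectation given the first $t-1$ rounds. We begin with the standard
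analysis of online covering.

\begin{lemma}\label{l:online}
Let $F$ be a set of tokens of explorer $x$ that meets every set $N_v$ updated by
this explorer in rounds $1,\dots,t$. Then its spending after round $t$ is at most
$2\Lambda\nu_x\sum_{f\in F}c_f$.
\end{lemma}
\begin{proof}
An update raises $\sum_fc_fy_f$ by $x\sum_{f\in N_v}(y_f+\frac1{2K})\le2x$. For
each $f\in N_v$ it multiplies $y_f+\frac1{2K}$ by $1+x/c_f$, which lies between
$2^{x/c_f}$ and $2$. A token is updated only when $y_f<1$. It therefore takes part
in at most $(c_f/x)\log_2(4K+2)\le\Lambda c_f/x$ updates. Every update involves a
token of $F$.
\end{proof}

Put $W_x=2\Lambda^2\kappa^{-2}\cov_x$. This is the bound of Lemma~\ref{l:online}
when $F$ consists of the temporary tokens of $D$ and the permanent tokens of $H$,
for an optimal ordered cover $(D,H)$. We will show that the expected regret is at
most
\begin{equation}\label{e:goal}
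a_k+\Bigl(10+\frac\Lambda\kappa\Bigr)\sum_{x\in\Xcal}W_x+3 .
\end{equation}

A \emph{recovery} at scale $x$ is a triple $(v,t_1,t_2)$ with $v\in V_x$ and
$0\le t_1<t_2\le T$ such that
\[
\Delta_{v,t_2}\le x\qquad\text{and}\qquad\Delta_{v,t_1}-\Delta_{v,t_2}>x .
\]
Recall that $\Delta_{v,0}=0$. If there is no recovery at scale $x$, then for all
$v\in V_x$ and $t\le t'$,
\begin{equation}\label{e:calm}
\Delta_{v,t}\ge-x,\qquad\text{and}\qquad
\Delta_{v,t'}\le x\ \Longrightarrow\ \Delta_{v,t}\le2x .
\end{equation}
Call $x\in\Xcal$ \emph{good} if it has no recovery, $x\ge a_k$, and
$W_x\le\kappa x/\Lambda$. Scale $T$ has no recovery. So if $T$ is not good,
then~\eqref{e:goal} exceeds $T$ and we are done. Otherwise let $\bx$ be the
smallest scale such that all scales $x\ge\bx$ are good. It does not depend on the
player's randomization.

Freedman's inequality \cite{F75} states that a martingale started at $0$, with
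increments bounded by $B$ and total conditional variance at most $Q$, ever
reaches absolute value $r$ with probability at most
$2\exp\bigl(-r^2/(2Q+2Br/3)\bigr)$. For $v\in V$ and $x\in\Xcal$, apply it to the
increments
\[
\ell_{v,t}\Bigl(\frac{\Ind{I_t\to v}}{q_{v,t}}-1\Bigr)\Ind{q_{v,t}\ge\nu_x},
\]
with $B=1/\nu_x\le\kappa^2x/\Lambda$, $Q=T/\nu_x=\kappa^2x^2/\Lambda$ and $r=x/2$.
Outside an event of probability at most $2K|\Xcal|e^{-\Lambda}\le1/T$, we obtain
for all $v$, $x$ and $t$ that
\begin{equation}\label{e:est}
q_{v,1},\dots,q_{v,t}\ge\nu_x\quad\Longrightarrow\quad
|\hL_{v,t}-L_{v,t}|\le x/2 .
\end{equation}

\begin{lemma}\label{l:inv}
Suppose that~\eqref{e:est} holds. Then for every scale $x\ge\bx$ and every round
$t$:
\begin{enumerate}
\item[(a)] if $v\in V_x$ and $\Delta_{v,t'}\le x$ for some $t'\ge t-1$, then
$v\in A^x_t$;
\item[(b)] if $v\in A^x_t$, then $\Delta_{v,t-1}\le5x$;
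\item[(c)] explorer $x$ is running after Step~1 of round $t$, with spending at
most $W_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$, for all these scales together. Items (a) and (b) are
clear for $t=1$. Assume that they hold up to round $t$.

To prove (c), let $(D,H)$ be an optimal ordered cover at scale $x$ and $F$ its set
of tokens. Take a round $r\le t$ and $v\in A^x_r$. By (b), $\tau_v(x)\ge r-1$. If
$H$ dominates $v$, then $N_v$ contains a permanent token of $F$. Otherwise there
is $j\in D$ with $j\to v$ and $\tau_j(x)\ge r-1$. Let $c=\max\{8x,a_j\}$. If
$c\ge2T$, the temporary token at $j$ is always available. If not, $c$ is a scale
above $\bx$, $j\in V_c$, and $\Delta_{j,\tau_j(x)}\le5x\le c$. Then $j\in A^c_r$ by
(a), and the token is again available. So $F$ meets $N_v$. By
Lemma~\ref{l:online} the spending is at most $W_x\le\kappa x/\Lambda$, and the
explorer has not stopped.

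By (c), every $v\in A^x_t$ has $q_{v,1},\dots,q_{v,t}\ge\nu_x$, so its estimate is
accurate to within $x/2$. We now prove (a) for round $t+1$, going down the
scales. Let $v\in V_x$ satisfy $\Delta_{v,t'}\le x$ for some $t'\ge t$. Then
$v\in A^x_t\cap A^{2x}_{t+1}$ by the cases already proved. By~\eqref{e:calm},
every $j\in A^x_t$ satisfies
\[
\hL_{v,t}-\hL_{j,t}\le\Delta_{v,t}-\Delta_{j,t}+x\le4x ,
\]
so $v\in A^x_{t+1}$. Finally, $k\in A^x_t$ by (a), because $a_k\le x$. Hence every
$v\in A^x_{t+1}$ has $\Delta_{v,t}\le\hL_{v,t}-\hL_{k,t}+x\le5x$, which is (b) for
round $t+1$.
\end{proof}

The next lemma bounds the regret of $\pi_t$ against a path in terms of how well
that one path is observed.

\begin{lemma}\label{l:prod}
For every path $\omega$ and scale $x$, with probability at least $1-2/T$,
\[
\sum_{t=1}^T(1-\sigma_t)\bigl(\langle\pi_t,\ell_t\rangle-\ell_{\omega_t,t}\bigr)
\le\frac{2\Lambda}{\eta_x}+4\eta_x\sum_{t=1}^T\frac1{q_{\omega_t,t}} .
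\]
\end{lemma}
\begin{proof}
We have $\E_t\xi_{v,t}=(1-\sigma_t)(\langle\pi_t,\ell_t\rangle-\ell_{v,t})$, and so
$\sum_v\pi_{v,t}\E_t\xi_{v,t}=0$. By the definition of $\pi_t$, the sum of all the
weights $Z$ is then a martingale. Its initial value is at most $K^2T^3$. Markov's
inequality gives $Z_{\omega,x,T}\le e^{\Lambda}$ with probability at least $1-1/T$.

As a difference of two nonnegative terms, $\xi_{v,t}$ satisfies
$\E_t\xi_{v,t}^2\le1/q_{v,t}+1\le2/q_{v,t}$. Since $1/(1+z)\le1-z+2z^2$ for
$z\ge-\frac12$,
\[
\E_t\bigl[(1+\eta_x\xi_{v,t})^{-1}\bigr]
\le\exp\bigl(-\eta_x\E_t\xi_{v,t}+4\eta_x^2/q_{v,t}\bigr).
\]
Hence
$Z_{\omega,x,T}^{-1}\exp\bigl(\sum_t(\eta_x\E_t\xi_{\omega_t,t}-4\eta_x^2/q_{\omega_t,t})\bigr)$
has mean at most $1$, and is at most $e^\Lambda$ with probability at least
$1-1/T$. Multiply the two bounds and take logarithms.
\end{proof}

\paragraph{The comparison path.}
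If $\bx/2$ is a scale with a recovery $(v,t_1,t_2)$, let $\omega$ equal $v$ in
rounds $t_1+1,\dots,t_2$ and $k$ in all other rounds. Otherwise let $\omega$ equal
$k$ throughout. Put $Y=\sum_t(\ell_{\omega_t,t}-\ell_{k,t})$. We claim that
\begin{equation}\label{e:Y}
Y+\frac{\bx}2\le a_k+\frac\Lambda\kappa\sum_{x\in\Xcal}W_x .
\end{equation}
In the first case $Y<-\bx/2$. In the second case $Y=0$. Then either $\bx$ is the
smallest scale, so that $\bx\le a_k$, or $\bx/2$ fails one of the other two
conditions for being good. Each possibility gives~\eqref{e:Y}.

By~\eqref{e:calm} at scale $\bx$, in the first case $\Delta_{v,t}\in[-\bx,2\bx]$
for all $t\le t_2$. So in both cases the losses of $\omega$ and $k$ differ by at
most $3\bx$ on every interval of rounds.

We now work on the event, of probability at least $1-3/T$, that~\eqref{e:est}
holds and that Lemma~\ref{l:prod} holds for $\omega$ and $\bx$. We have
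\begin{equation}\label{e:dec}
\sum_t\langle p_t,\ell_t\rangle-L_{k,T}
=Y+\sum_t(1-\sigma_t)\bigl(\langle\pi_t,\ell_t\rangle-\ell_{\omega_t,t}\bigr)
+\sum_t\sum_ju_{j,t}\bigl(\ell_{j,t}-\ell_{\omega_t,t}\bigr).
\end{equation}

\paragraph{The cost of exploitation.}
By Lemma~\ref{l:inv}(a), $\omega_t\in A^{\bx}_t$ for all $t$. By (c), it follows
that $q_{\omega_t,t}\ge\nu_{\bx}$ and $\nu_{\bx}\le\sigma_1\le\kappa$. The last
inequality and $\bx\le T$ give $\bx\ge\Lambda/\kappa^3$, so
$\eta_{\bx}=\Lambda/(\kappa\bx)$. By Lemma~\ref{l:prod}, the middle term
of~\eqref{e:dec} is at most
\[
2\kappa\bx+\frac{4\Lambda}{\kappa\bx}\cdot\frac{T}{\nu_{\bx}}=6\kappa\bx .
\]

\paragraph{The cost of exploration.}
Consider a token $f$ of explorer $x$ at vertex $j$. It is counted in Step~2
during an initial interval of rounds $1,\dots,t_f$, and we may ignore it if this
interval is empty. Let $z=\max\{c_f,\bx\}$. We claim that for every $r\le t_f$,
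\begin{equation}\label{e:tail}
\sum_{t=r}^{t_f}\bigl(\ell_{j,t}-\ell_{\omega_t,t}\bigr)\le10z .
\end{equation}
This is trivial if $z\ge T$. Otherwise $f$ is temporary, $z$ is a scale with
$z\ge\bx$, and $j\in A^{c_f}_{t_f}\subseteq A^z_{t_f}$. By Lemma~\ref{l:inv}(b)
and~\eqref{e:calm}, the sum is at most
$\Delta_{j,t_f}-\Delta_{j,r-1}+3\bx\le(5z+1)+z+3z\le10z$.

Write the weight of $f$ as the sum of its nonnegative increments, and
apply~\eqref{e:tail} to each of them. The contribution of $f$ to the last term
of~\eqref{e:dec} is then at most $10\nu_xy_f\max\{c_f,\bx\}$, where $y_f$ is the
weight in round $t_f$.

If $x\ge\bx$, the maximum equals $c_f$, and explorer $x$ contributes at most
$10W_x$ by Lemma~\ref{l:inv}(c). If $x<\bx$, the maximum is at most $c_f\bx/x$.
The explorer's spending was at most $\kappa x/\Lambda$ in the last round in which
it was counted, so it contributes at most $10\kappa\bx/\Lambda$. The last term
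of~\eqref{e:dec} is therefore at most $10\kappa\bx+10\sum_xW_x$.

\medskip
Since $16\kappa=\frac12$, the right-hand side of~\eqref{e:dec} is at most
$Y+\bx/2+10\sum_xW_x$. Outside our event it is at most $T$. Taking expectations
and using~\eqref{e:Y} gives~\eqref{e:goal}. \qed

\subsection{Proof of Lemma~\ref{l:allow}}

Write $\rho=\rho(G,T)$. Let $U_1,U_2,\dots$ be independent uniformly random
vertices. For $m\le T$, let $(D_m,H_m)$ attain $\cost_m(\{U_1,\dots,U_m\})$, with
ties broken by a fixed rule. For $R\subseteq V$, let $\miss(R)$ be the fraction of
$V$ that $R$ does not dominate. The second part of the next lemma is a form of
Occam's razor \cite{BEHW}.

\begin{lemma}\label{l:occam}
For every $m\le T$,
\[
\E\Bigl[\sqrt{T/m}\,|D_m|+(T/m)\,|H_m|\Bigr]\le\rho
\qquad\text{and}\qquad
\E\bigl[\miss(D_m\cup H_m)\bigr]\le\frac{\Lambda\rho}{\sqrt{mT}} .
\]
\end{lemma}
\begin{proof}
Given its size $m'\le m$, the set $\{U_1,\dots,U_m\}$ is uniformly distributed,
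and $\cost_m\le\cost_{m'}$. This gives the first bound. As $T/m\ge\sqrt{T/m}$, it
follows that $\E|D_m\cup H_m|\le\rho\sqrt{m/T}$.

A fixed set $R$ dominates the sample with probability at most $e^{-m\,\miss(R)}$.
Therefore
\[
\E\sum_{R\ne\emptyset}\frac{e^{m\,\miss(R)}}{(2K)^{|R|}}\,
\Ind{R\text{ dominates }\{U_1,\dots,U_m\}}
\le\Bigl(1+\frac1{2K}\Bigr)^K-1\le1 .
\]
Keep only the term $R=D_m\cup H_m$ and apply Jensen's inequality. This gives
\[
m\,\E\bigl[\miss(D_m\cup H_m)\bigr]\le\ln(2K)\,\E|D_m\cup H_m| ,
\]
and the second bound follows.
\end{proof}

\paragraph{The allowances.}
For a scale $x$, let $s$ be the largest power of two not exceeding $x^2/T$. Thus
$1\le s\le T$. Let $B_x$ be the set of vertices that $D_s\cup H_s$ fails to
dominate with probability greater than $\frac12$. By Lemma~\ref{l:occam},
\[
\frac{|B_x|}{K}\le\frac{2\Lambda\rho}{\sqrt{sT}}\le\frac{3\Lambda\rho}{x}.
\]
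Set $a_v=2\max\{x\in\Xcal:v\in B_x\}$, or $a_v=\min\Xcal$ if $v$ lies in no $B_x$.
Then $V_x\cap B_x=\emptyset$. Since $\min\Xcal<2\sqrt T\le2\rho$, the average
allowance satisfies
\[
\bar a\le2\rho+\sum_{x\in\Xcal}2x\,\frac{|B_x|}{K}\le7\Lambda^2\rho .
\]

\paragraph{The ordered cover.}
Fix $x$ and the corresponding $s$, and let $n=\lceil\log_2(KT)\rceil\le\Lambda$.
Generate the uniformly random order by listing the vertices as they first appear
in $U_1,U_2,\dots$. We build $(D,H)$ in three steps.
\begin{enumerate}
\item Take the coordinatewise union of the pairs $(D_m,H_m)$ for all powers of two
$m<s$, and of the $n$ pairs obtained by applying the rule for $(D_s,H_s)$ to the
$n$ consecutive blocks of length $s$ in $U_1,\dots,U_{ns}$.
\item Add $U_1$ to $D$. For each power of two $m<s$, add to $D$ those $U_l$ with
$m<l\le2m$ that $D_m\cup H_m$ does not dominate. Also add those $U_l$ with
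$s<l\le ns$ that $D_s\cup H_s$ does not dominate.
\item Add to $H$ every vertex of $V_x$ that is dominated by none of the $n$ block
pairs.
\end{enumerate}
A vertex that first appears at a position $l\le ns$ is in $D$ itself, or is
dominated by a pair built from earlier positions. Any other vertex of $V_x$ is in
$H$, or is dominated by a block pair, which is also built from earlier positions.
So $(D,H)$ is an ordered cover, and
\begin{equation}\label{e:cov}
\cov_x\le8\Bigl(\frac Tx|D|+\frac{T^2}{x^2}|H|\Bigr)+\frac{T}{x^2}\sum_{j\in D}a_j .
\end{equation}

We bound the expectation of the bracket step by step, using
$T/x\le\sqrt{T/s}\le\sqrt{T/m}$ for $m\le s$. Step~1 uses at most $2\Lambda$ pairs,
and each contributes at most $\rho$ by Lemma~\ref{l:occam}. In Step~2, each $U_l$
is independent of the pair it is tested against. By Lemma~\ref{l:occam}, the
expected number of vertices added is at most
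\[
1+\sum_{m=1,2,4,\dots,s/2}\Lambda\rho\sqrt{m/T}+(n-1)\Lambda\rho\sqrt{s/T}
\ \le\ 1+(n+2)\Lambda\rho\sqrt{s/T}.
\]
Their contribution is $\Ocal(\Lambda^2\rho)$, since $\sqrt T\le\rho$. In Step~3, the
blocks are independent and $V_x\cap B_x=\emptyset$. So at most $K2^{-n}\le1/T$
vertices are added in expectation, and they contribute at most $1$.

Finally, $D\subseteq\{U_1,\dots,U_{ns}\}$. The last term of~\eqref{e:cov} therefore
has expectation at most $(T/x^2)\,ns\,\bar a\le n\bar a\le7\Lambda^3\rho$. \qed

\paragraph{Computing the allowances.}
If the pairs $(D_m,H_m)$ are found by greedy set cover \cite{Chv79}, the proof
holds with $(1+\ln K)\rho$ in place of $\rho$. Moreover, only the constants change
if $B_x$ is any set that contains every vertex missed with probability above
$\frac12$ and no vertex missed with probability below $\frac14$. By Hoeffding's
inequality, $\Ocal(\Lambda)$ independent trials per scale produce such sets with
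probability at least $1-1/T$.

\section{Proofs from Section~\ref{s:cons}}\label{a:cons}

\subsection{Proof of Corollary~\ref{c:deg}}

Let $n_v=1+d_v^-$. For the lower bound, fix an integer $d\ge1$ and take
$s=\lceil K/(2d)\rceil$. Suppose that $n_v\le d$. Given $v\in S_s$, the probability
that $S_s$ contains another in-neighbor of $v$ is at most
$(s-1)\frac{n_v-1}{K-1}\le\frac12$. If it contains none, then $v$ belongs to every
dominating set of $G[S_s]$. So $\E[\gamma(G[S_s])]\ge K_ds/(2K)$, and
$\lambda(G)\ge K_d\sqrt s/(2K)\ge K_d/(3\sqrt{Kd})$.

For the upper bound, fix $s$ and let $m=\lceil\sqrt{s\,\cw(G)}\,\rceil$. Since
$\cw(G)\ge1$, we have $m\le2\sqrt{s\,\cw(G)}$. If $m\ge s$, then
$\gamma(G[S_s])\le m$. Otherwise list $S_s$ in random order, and dominate it by its
first $m$ elements together with the elements they fail to dominate. This gives
\[
\E\bigl[\gamma(G[S_s])\bigr]\le m+\frac sK\sum_v\Bigl(1-\frac{n_v}K\Bigr)^m
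\le m+\frac{s\,\cw(G)}{m}\le3\sqrt{s\,\cw(G)} .
\]
The regret bound follows from Theorem~\ref{t:main} and
$\rho(G,T)\le\lambda(G)\sqrt T$. \qed

\subsection{Proof of Fact~\ref{f:examples}}

(i) We have $\E[\gamma(G[S_s])]\le1+sm/K$, so $\lambda(G)\le1+m/\sqrt K$. The choices
$s=1$ and $s=K$ give $\lambda(G)\ge\max\{1,m/\sqrt K\}$.

(ii) Here $n^3\le K\le2n^3$, and both graphs have Caro--Wei sum at most $n+1$. No
vertex of $G_1$ dominates two of the $n^2$ further vertices. So $s=K$ gives
$\lambda(G_1)\ge\sqrt{n/2}$, and Corollary~\ref{c:deg} gives the matching upper
bound. In $G_2$, each of the $n$ shared in-neighbors dominates the whole graph. If
$S_s$ contains none of them, dominate it by at most one clique vertex and all of
its further vertices. Thus
\[
\E\bigl[\gamma(G_2[S_s])\bigr]\le1+n^2\,\frac sK\Bigl(1-\frac nK\Bigr)^{s-1}
\le1+\frac sn\,e^{-(s-1)/(2n^2)}=\Ocal(\sqrt s).
\]
Together with $\lambda(G_2)\ge1$ this proves the claim. \qed

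\subsection{Proof of Corollary~\ref{c:exch}}

For the upper bound, fix a representative $G_0$ of each isomorphism class. On
seeing $G$, the player draws a uniformly random isomorphism from $G$ to its
representative. By exchangeability, given $G_0$ this is a uniformly random
placement, and Theorem~\ref{t:main} applies.

For the lower bound, let $\rho_s(G)=\E[\cost_s(S_s)\mid G]$. If $m\le s<2m$, a
uniformly random $s$-set is the union of two overlapping sets, each of which is a
uniformly random $m$-set. Taking the union of their optimal pairs gives
$\rho_s(G)\le2\rho_m(G)$. Hence $\rho(G,T)\le2\sum_m\rho_m(G)$, where $m$ runs over
the powers of two up to $\min\{K,T\}$. For one such $m$,
\[
\E[\rho_m(G)]\ge\frac{\E[\rho(G,T)]}{2(1+\log_2K)} .
\]
By exchangeability the left-hand side equals $\E[\cost_m(S)]$ for any fixed set
$S$ of $m$ actions. Now apply Theorem~\ref{t:lower}. \qed

\subsection{Proof of Corollary~\ref{c:comp}}

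Let $r=\Lambda^{3/2}\sqrt{bT}$. We may assume $r\le T$, since otherwise the claim
is vacuous for large $C_6$. Give every vertex the allowance $a$, the smallest scale
that is at least $r$. Thus $a<2r$.

For $x<a$ the set $V_x$ is empty and $\cov_x=0$. For $x\ge a$, scan the $x$-order and
keep each vertex that has no neighbor among those already kept. The resulting set
$D$ is independent, and $(D,\emptyset)$ is an ordered cover because $G$ is
undirected. If $|D|\le b$ at every such scale, then
$\sum_x\cov_x\le\sum_{x\ge a}8Tb/x\le16Tb/r$. By Lemma~\ref{l:fixed} the expected
regret is then at most $2r+16C_2\Lambda^3Tb/r+3=\Ocal(r)$. \qed

\end{document}
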